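# A Short Proof of Conditional Global Convergence in Low-Rank Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank random-feature network freezes the inner weights of each layer and trains the outer ones. The main theorem of [1] states that its mean-field gradient flow is well posed at every depth, and that any limit of the flow minimizes the population loss. We give a short proof. The gradient is Lipschitz on balls of $L^2$, so an energy inequality and an ordinary contraction give well-posedness, without truncation or tail estimates. One scalar function of time then shows that the first-layer gradient vanishes at the limit.

The statement itself needs correction. Its printed hypotheses contradict each other, and it is false once the contradiction is removed. We prove it with four properties that the original proof uses made explicit, and show by counterexample that none can be dropped.

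## 1 Introduction

Mean-field equations for deep networks are usually hard to solve by a direct contraction. Backpropagation multiplies an unbounded weight by the change in another weight of the same neuron, and such a product is not controlled in $L^2$. A standard remedy is to truncate large weights and bound the error through sub-Gaussian tails. The proof of [1, Theorem 3.1] takes this route. Is it needed when the inner weights are frozen?

It is not. Each trainable weight then enters the dynamics only through its averages against frozen features. These averages are inner products in $L^2$, so the vector field is a finite composition of bilinear and locally Lipschitz maps.

A second question is what exactly can be proved. Assumption A.3 of [1] bounds the first-layer features, while Assumption A.4 requires their support to be dense in $\mathbb R^d$. No model satisfies both, so the literal theorem is vacuous. If either requirement is deleted and the dense-span condition is kept, the theorem is false. We therefore do not prove the printed wording. We prove all of its conclusions, at every depth and rank, under corrected hypotheses.

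**Contributions.**

- We prove the corrected theorem from first principles. The whole proof is Appendices B and C. Square-integrable initialization replaces sub-Gaussian initialization, and the a priori bound assumed in [1] is derived.
- We give a counterexample for each of the four corrections.
- We give conditions under which ReLU activations, the printed convergence criterion, and an initial-loss test for non-degeneracy can still be used.

## 2 Related Work

This section identifies the closest arguments and what we take from them.

**Mean-field convergence.** The two-layer theory goes back to [2, 3], among others. Nguyen and Pham [4, 5] developed the multilayer framework that [1] adapts, and [4] shows that independent initialization can make deep limits degenerate. The passage from a vanishing gradient to optimality through a dense feature span comes from [1, 4, 5]; see also [6]. Our last step is that argument, unchanged.

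**Frozen features and Hilbert geometry.** The architecture is the multi-component network of Zhang et al. [7]. E, Ma, and Wu [8] and Barboni, Peyré, and Vialard [9] study residual networks with frozen features, the latter in a Hilbert parameter space. For residual networks with trained inner weights, Chaintron, Chizat, and Maass [10] obtain a Lipschitz bound on the gradient up to a logarithmic factor, under sub-Gaussian bounds. The Hilbert-space viewpoint is thus not new, and our energy inequality is classical [11]. Our observation is that, for this model, they replace the whole truncation argument of [1].

**Nonsmooth and analytic activations.** Xiang and Chakraborty [12] show in another architecture that fixing a value for the ReLU derivative at zero can destroy existence of the flow. Nguyen and Hein [13] use analytic activations to control degeneracy in loss landscapes, as we do in Proposition 4.2(iii).

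## 3 Frozen Features Make Truncation Unnecessary

This section sets up the flow at arbitrary depth and states the theorem.

### 3.1 Mean-Field Formulation

There are $m\ge1$ trainable layers, corresponding to depth $L=m+1$ in [1]. Their ranks are $r_1,\dots,r_m$, with $r_m=1$ and $r_0=d$. Layer $\ell$ has a neuron label $C_\ell\sim\rho_\ell$, and labels of different layers are independent. The label determines frozen parameters $\theta_\ell=(a_\ell,b_\ell)\in\mathbb R^{r_{\ell-1}}\times\mathbb R$ and a trainable weight $w_\ell\in\mathbb R^{r_\ell}$. The biases may be zero. We regard $W=(w_1,\dots,w_m)$ as a point of the Hilbert space
$$\mathcal H=\bigoplus_{\ell=1}^m L^2(\rho_\ell;\mathbb R^{r_\ell}).$$

Write $\sigma_\ell(z)=\varphi_\ell(\langle a_\ell,z\rangle+b_\ell)$ and $\nabla\sigma_\ell(z)=\varphi_\ell'(\langle a_\ell,z\rangle+b_\ell)\,a_\ell$. The forward pass is
$$h_0=x,\qquad h_\ell=\mathbb E_{C_\ell}[w_\ell\,\sigma_\ell(h_{\ell-1})],\qquad \hat y(x;W)=h_m.\tag{1}$$
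The backward pass is
$$B_m=1,\qquad B_{\ell-1}=J_\ell^\top B_\ell,\qquad J_\ell=\mathbb E_{C_\ell}[w_\ell\,\nabla\sigma_\ell(h_{\ell-1})^\top]\quad(2\le\ell\le m).\tag{2}$$
For $m=2$, our $a_1,a_2,h_1,B_1$ are the objects $L^0$, $(L_{c_2,k})_k$, $(f_k)_k$, $(B_k^{(2)})_k$ of [1].

The population loss is $\mathcal L(W)=\mathbb E[\mathcal L(Y,\hat y(X;W))]$. Backpropagation gives the field $G=(G_1,\dots,G_m)$, where
$$G_\ell(W)=\mathbb E_{X,Y}\big[\partial_2\mathcal L(Y,\hat y)\,\sigma_\ell(h_{\ell-1})\,B_\ell\big].\tag{3}$$
Given learning rates $\xi_\ell$, a *solution* is a continuous curve in $\mathcal H$ satisfying
$$w_\ell(t)=w_\ell^0-\int_0^t\xi_\ell(s)\,G_\ell(W(s))\,ds,\qquad \ell=1,\dots,m.\tag{4}$$

Assumptions H1–H6 are listed in Appendix A, in the order of A.1–A.6 of [1]. In particular, H6 says that the flow converges to some $\bar W$, and H5 says that $B_1(X;\bar W)\ne0$ almost surely.

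**Theorem 3.1 (Well-posedness and conditional global convergence).** *Let $m\ge1$ and assume H1–H3.*

*(i) Equation (4) has a unique solution on every interval $[0,T]$, and hence on $[0,\infty)$.*

*(ii) If H4 and H6 also hold, then*
$$\lim_{t\to\infty}\mathcal L(W(t))=\mathcal L(\bar W)=\mathbb E\big[\mathcal L(Y,\hat y(X;\bar W))\,\mathbf 1\{B_1(X;\bar W)=0\}\big].\tag{5}$$
*In particular, under H5, $\mathcal L(\bar W)=0=\inf_W\mathcal L(W)$.*

Every square-integrable initialization is allowed, including the standard independent ones. As in [1], convergence and non-degeneracy of the limit are hypotheses.

**Proof idea.** Formulas (1)–(3) show that $G$ is Lipschitz on balls. The decrease of the loss confines a solution to a ball of radius $O(\sqrt T)$, and a contraction gives (i).

For (ii), pair the first-layer weights with the limiting gradient $\bar G=G_1(\bar W)$. The scalar $\langle w_1(t),\bar G\rangle$ converges, while its derivative is $-\xi_1(t)(\|\bar G\|^2+o(1))$. Hence $\bar G=0$, and the dense span gives (5).

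This removes four parts of the proof in [1, Appendix B]: the class of trajectories with sub-Gaussian tails, the proof of its invariance, the split into good and bad events, and the iteration with a growing truncation level. It also proves the first-layer stationarity that [1, (47)] asserts, and it treats all depths at once.

## 4 Why the Hypotheses Must Change

This section shows that each correction is needed, then recovers cases that the corrections appear to exclude.

| Property we assume | Where [1] relies on it | Counterexample without it |
|---|---|---|
| $B_1(X;\bar W)\neq0$ almost surely (H5) | From (50) to (51) | (a) |
| $\int_0^\infty\xi_1=\infty$ (H6) | Stationarity, (47) | (b) |
| A coupling gap that controls the network (H6) | Output stability, (54) | (c) |
| Locally Lipschitz $\varphi_\ell'$ for $\ell\ge2$ (H1) | Drift estimate, (38) | (d) |

For comparison, the printed non-degeneracy assumption asks only that no $\bar w_\ell$ vanish identically. The printed convergence assumption [1, (29)–(30)] asks for couplings of the labels $(C_1,C_2)$ and $(C_1',C_2')$ such that
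$$\mathbb E\Big[\omega\max_k|\bar w_{1,k}|\,|w'_{1,k}(t)-\bar w_{1,k}|\Big]\to0,\qquad \mathbb E\big[\omega\,|w_2'(t)-\bar w_2|\big]\to0.\tag{6}$$
Here $\omega=(1+|\bar w_2|)|\bar w_2|$, and primes denote evaluation at the primed labels.

**Proposition 4.1 (Counterexamples).** *Delete either the feature bound in A.3 or the full-support requirement in A.4 of [1], keeping the dense span. The resulting theorem is false. It remains false if any three of the four corrections are made.*

*Proof.* Take $m=2$, $d=r_1=1$, zero biases, $X=Y=1$, the loss $\frac12(u-y)^2$, and $\varphi_1=\mathrm{ReLU}$. Let $a_1=1$ for bounded features, or $a_1\sim N(0,2)$ for full support. In both cases $s=\max(a_1,0)$ satisfies $\mathbb Es^2=1$. The features span $L^2(\mathbb P_X)$, which is one-dimensional.

Unless stated otherwise, let $\xi_1=\xi_2=1$, $\varphi_2=\tanh$, and $a_2=\pm1$ with equal probabilities. Then
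$$h_1=\mathbb E[w_1s],\qquad \hat y=\mathbb E[w_2a_2]\tanh h_1,\qquad B_1=\mathbb E[w_2a_2]\tanh'h_1,$$
and $W^\circ=(s,a_2/\tanh1)$ has zero loss.

(a) Let both initial weights be standard Gaussian and independent of the frozen parameters. Then $h_1=B_1=0$, so $G=0$ and the flow is constant. Its weights are nonzero almost surely, but its loss is $1/2$.

(b) Let $\xi_1=\xi_2=0$ and $W^0=(s,a_2)$. The flow is constant and $B_1\ne0$, but $\hat y=\tanh1\ne1$.

(c) Start at $W^\circ$, so the flow is constant. The gaps (6) vanish for $\bar W=(s,w_2^\circ\mathbf 1\{a_2=1\})$ under the diagonal coupling. They also vanish for $\bar W=(s,-w_2^\circ)$ under the coupling that flips $a_2$. Both have $B_1\neq0$, but they predict $1/2$ and $-1$.

(d) Let $\varphi_2=\mathrm{ReLU}$ with $\varphi_2'(0)=0$, and let $a_2=w_2^0=1$. Take $w_1^0$ as in (a). Then $G(W^0)=0$, so the constant curve solves (4). Now define $\tau$ by $\dot\tau=1-\sinh\tau\cosh\tau$ and $\tau(0)=0$. It is positive for $t>0$ and increases to a finite limit. The curve
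$$W(t)=(w_1^0+s\sinh\tau,\ \cosh\tau)$$
has $G(W(t))=-\dot\tau\,(s\cosh\tau,\sinh\tau)$ for $t>0$. It is therefore a second solution of (4). ∎

The corrected assumptions are consistent: with $\varphi_2$ equal to the identity, the second curve in (d) satisfies H1–H6.

The next result is proved in Appendix D and is not used for Theorem 3.1.

**Proposition 4.2 (Recovered cases).**

*(i) Nonsmooth activations. For $\ell\ge2$, let $\varphi_\ell$ be Lipschitz and let the derivative $\varphi'_\ell$ used in (2) be merely bounded and Borel. Theorem 3.1(ii) holds for every solution, provided that for almost every $x$, each $\varphi_\ell'$ is almost surely continuous at the limiting preactivation. For ReLU, both parts of the theorem hold if, for $\ell\geq2$, $w_\ell^0$ is independent of $\theta_\ell$ and $b_\ell$ has a uniformly bounded conditional density given $a_\ell$.*

*(ii) The printed gaps. Assume H1–H3, $m=2$, and that $\theta_1$ is bounded. Let each coordinate of $w_\ell^0$ be nonconstant and independent of $\theta_\ell$. Suppose (6) holds for couplings that preserve the frozen parameters, and for an integrable $\bar W$ whose coordinates are nonzero almost surely. Then the convergence (7) required in H6 holds.*

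*(iii) The initial-loss test. Assume H1–H4 and H6. Let the activations be real analytic, let $\theta_1$ be bounded, and let $X$ have a density. If $\mathcal L(W^0)<\inf_{u\in\mathbb R}\mathbb E\mathcal L(Y,u)$, then H5 holds.*

In (ii), the conditions on $\bar W$ and on the couplings exclude the two defects of example (c).

## 5 Conclusion

With frozen inner weights, mean-field training is a locally Lipschitz differential equation in a Hilbert space, and its well-posedness needs no tail estimates. At a limit, all remaining loss sits on inputs where the backpropagated vector $B_1$ vanishes. Nonzero weights do not exclude such inputs, although analyticity, an input density, and a good initial loss together do. We do not address when the flow converges.

## A Assumptions

This section lists the hypotheses. A dagger marks each of the four corrections, and $K\ge1$ is a constant.

**Assumption H1 (Activations, mixing, and learning rates).** Each $\varphi_\ell$ is $K$-Lipschitz, and each $\xi_\ell$ is measurable with values in $[0,K]$. We have $\mathbb E|\theta_1|^2<\infty$, and $|\theta_\ell|\le K$ for $\ell\ge2$. (†) For $\ell\ge2$, $\varphi_\ell$ has a locally Lipschitz derivative.

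The first layer may therefore use ReLU, with either bounded or Gaussian features.

**Assumption H2 (Initialization).** $W^0\in\mathcal H$.

**Assumption H3 (Data and loss).** We have $|X|\le K$ almost surely. The loss is non-negative and $\mathbb E\mathcal L(Y,0)<\infty$. On each bounded interval, $\partial_2\mathcal L(y,\cdot)$ is bounded and Lipschitz, uniformly over the labels $y$. For almost every $x$ and every $u$,
$$\mathbb E[\partial_2\mathcal L(Y,u)\mid X=x]=0\quad\Longrightarrow\quad\mathbb E[\mathcal L(Y,u)\mid X=x]=0.$$

**Assumption H4 (Dense span).** The functions $x\mapsto\varphi_1(\langle a,x\rangle+b)$, with $(a,b)$ in the support of the law of $\theta_1$, span a dense subspace of $L^2(\mathbb P_X)$.

**Assumption H5 (Non-degenerate limit).** (†) $B_1(x;\bar W)\ne0$ for almost every $x$.

**Assumption H6 (Convergence).** (†) $\int_0^\infty\xi_1=\infty$. (†) There is a limit $\bar W$, with $\mathbb E[(1+|\theta_\ell|)|\bar w_\ell|]<\infty$, in the following sense. For each $\ell$ there are couplings $\pi_t$ of $(\theta',w')\sim\mathrm{Law}(\theta_\ell,w_\ell(t))$ and $(\theta,\bar w)\sim\mathrm{Law}(\theta_\ell,\bar w_\ell)$ such that
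$$\Gamma_\ell(t):=\mathbb E_{\pi_t}\big[(1+|\theta'|)\,|w'-\bar w|+|\bar w|\,|\theta'-\theta|\big]\longrightarrow0.\tag{7}$$

By Cauchy–Schwarz, (7) follows from convergence of these laws in $\mathcal W_2$, and hence from convergence in $\mathcal W_4$.

## B Proof of Well-Posedness

This section proves Theorem 3.1(i).

**Step 1: the gradient is Lipschitz on balls.** Call a map *tame* if it is bounded and Lipschitz on every ball, with constants independent of the data point. Compositions and continuous bilinear products of tame maps are tame.

The map $\sigma_\ell:\mathbb R^{r_{\ell-1}}\to L^2(\rho_\ell)$ is tame, because $\sigma_\ell(0)\in L^2$ and $|\sigma_\ell(z)-\sigma_\ell(z')|\le K|a_\ell||z-z'|$. For $\ell\ge2$, its derivative $\nabla\sigma_\ell$ is tame too, because $\theta_\ell$ is bounded and $\varphi_\ell'$ is locally Lipschitz.

The pairing $(u,v)\mapsto\mathbb E[uv]$ is continuous and bilinear on $L^2\times L^2$. So the $h_\ell$, then the $J_\ell$ and $B_\ell$, and then the integrand of (3) are tame functions of $W$. By the chain rule, that integrand is the $w_\ell$-gradient of $\mathcal L(Y,\hat y(X;W))$. Since the bounds are uniform in the data, we may average: $G$ is tame and $G=\nabla\mathcal L$.

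**Step 2: solutions stay in a ball.** Along any solution, for almost every $t$,
$$\|\dot W\|^2=\sum_\ell\xi_\ell^2\|G_\ell\|^2\le K\sum_\ell\xi_\ell\|G_\ell\|^2=-K\frac{d}{dt}\mathcal L(W(t)).$$
Thus the loss is non-increasing. Since $\mathcal L\ge0$, Cauchy–Schwarz in time gives
$$\|W(t)-W^0\|\le R:=\sqrt{KT\mathcal L(W^0)}\qquad(t\le T).\tag{8}$$

**Step 3: contraction.** Let $M\ge1$ bound $G$ and its Lipschitz constant on the closed ball of radius $R+1$ about $W^0$. Restart (4) from a point $V$ with $\|V-W^0\|\le R$, on an interval of length at most $1/(2KM)$. Its right-hand side preserves the set of continuous paths within distance $1$ of $V$, and contracts that set by $1/2$ in the supremum norm.

The fixed point extends the solution, and by (8) the new endpoint is again within distance $R$ of $W^0$. Finitely many such steps reach $T$. Any other solution also obeys (8), so it has speed at most $KM$. On each successive interval it therefore belongs to the same set of paths and equals the fixed point. ∎

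If $\theta_1$ is bounded, then (3) and (8) bound $w_\ell(t)-w_\ell^0$ uniformly in the label on $[0,T]$. Sub-Gaussian initial tails thus persist, as the solution class of [1] requires.

## C Proof of Global Convergence

This section proves Theorem 3.1(ii). Bars denote quantities evaluated at $\bar W$.

**Step 1: both passes converge.** For a Lipschitz function $\psi$, the identity
$$w'\psi(\theta')-\bar w\psi(\theta)=(w'-\bar w)\psi(\theta')+\bar w\big(\psi(\theta')-\psi(\theta)\big)$$
gives
$$\big|\mathbb E[w_\ell(t)\psi(\theta_\ell)]-\mathbb E[\bar w_\ell\psi(\theta_\ell)]\big|\le\big(|\psi(0)|+\operatorname{Lip}\psi\big)\,\Gamma_\ell(t).\tag{9}$$
Apply this to $\psi(a,b)=\varphi_\ell(\langle a,z\rangle+b)$. For $\ell\ge2$, apply it also to the coordinates of $\varphi_\ell'(\langle a,z\rangle+b)a$ on the ball $|\theta|\le K$. The constants are bounded when $z$ is bounded.

Hence the maps $z\mapsto\mathbb E[w_\ell(t)\sigma_\ell(z)]$ and, for $\ell\ge2$, $z\mapsto\mathbb E[w_\ell(t)\nabla\sigma_\ell(z)^\top]$ converge locally uniformly to their continuous counterparts for $\bar W$. Such convergence survives composition and multiplication. So every $h_\ell$ and $B_\ell$ converges uniformly on $|x|\le K$, and H3 gives $\mathcal L(W(t))\to\mathcal L(\bar W)$.

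**Step 2: the limiting first-layer gradient is zero.** Define the bounded function
$$v(x)=\mathbb E[\partial_2\mathcal L(Y,\hat y(x;\bar W))\mid X=x]\;\bar B_1(x),$$
so that $\bar G:=G_1(\bar W)=\mathbb E_X[\sigma_1(X)v(X)]$. The norm $\|\sigma_1(x)\|_{L^2}$ is bounded on $|x|\le K$. Step 1 and dominated convergence therefore give $G_1(W(t))\to\bar G$ in $L^2$.

By Fubini,
$$\mu(t):=\langle w_1(t),\bar G\rangle_{L^2}=\mathbb E_X\langle h_1(X;W(t)),v(X)\rangle,$$
which has a finite limit by Step 1. On the other hand, (4) gives
$$\dot\mu(t)=-\xi_1(t)\big(\|\bar G\|^2+o(1)\big)$$
for almost every $t$. Since $\int_0^\infty\xi_1=\infty$, this forces $\bar G=0$.

**Step 3: the dense span gives optimality.** The continuous function $(a,b)\mapsto\mathbb E_X[\varphi_1(\langle a,X\rangle+b)v(X)]$ vanishes almost surely under the law of $\theta_1$, and hence on its support. By H4, $v=0$ almost everywhere.

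Where $\bar B_1(x)\ne0$, the scalar factor in $v(x)$ must vanish, and H3 makes the conditional loss zero. This proves (5). Under H5 we obtain $\mathcal L(\bar W)=0$, which is the infimum because the loss is non-negative. ∎

Steps 2 and 3 need only bounded almost-everywhere convergence of $h_1$, $\hat y$, and $B_1$. Any other reading of the modified $\mathcal W_4$ topology that provides this can replace (7).

## D Proof of the Recovered Cases

This section proves Proposition 4.2.

**(i) Nonsmooth activations.** In Appendix C, only the convergence of $J_\ell$ used smoothness. Fix $x$ for which the continuity condition holds. Let $\psi_t$ be $\nabla\sigma_\ell(h_{\ell-1}(x;W(t)))$ evaluated at $\theta'$, and let $\bar\psi$ be $\nabla\sigma_\ell(\bar h_{\ell-1}(x))$ evaluated at $\theta$. Both are bounded by a constant $K'$. The splitting behind (9) gives
$$|J_\ell(x;W(t))-\bar J_\ell(x)|\le K'\Gamma_\ell(t)+\mathbb E_{\pi_t}\big[|\bar w|\,|\psi_t-\bar\psi|\big].$$
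Under the finite measures $|\bar w|\,d\pi_t$, the marginal of $\theta$ is fixed and $\theta'-\theta\to0$ in measure. Since $h_{\ell-1}$ converges, the continuity condition gives $\psi_t-\bar\psi\to0$ in measure. This difference is bounded, so the last term tends to zero. The same inequality bounds $J_\ell$ uniformly in $x$ for large $t$. Thus $B_1$ converges boundedly almost everywhere, which suffices.

For the ReLU statement, the kink has probability zero, so only well-posedness remains. Measure the increment $W-W^0$ in $\mathcal E=L^2\times L^\infty\times\dots\times L^\infty$. For $\ell\ge2$, $\sigma_\ell$ is Lipschitz into $L^\infty$. Also $\nabla\sigma_\ell$ is Lipschitz into $L^1$, since its values at $z$ and $z'$ differ only when $b_\ell$ lies in an interval of length $|\langle a_\ell,z-z'\rangle|$.

By independence, $w_\ell^0$ can be replaced by its mean in (1) and (2) for $\ell\ge2$. Step 1 of Appendix B, with the pairing $L^\infty\times L^1$, now shows that $G:W^0+\mathcal E\to\mathcal E$ is tame.

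The map $\nabla\sigma_\ell$ is bounded and $L^1$-continuous, hence $L^2$-continuous. So $\sigma_\ell$ is $C^1$ into $L^2$, and (8) still holds. Finally, $\|G\|_{\mathcal E}$ is bounded on balls of $\mathcal H$. Up to time $T$, every solution is therefore a Lipschitz curve in a fixed ball of $W^0+\mathcal E$, and the contraction of Appendix B applies there.

**(ii) The printed gaps.** Fix one coordinate of one layer. Write $u_t$ for its value at the primed label and $\bar u$ for its limit at the unprimed label. By (3), the increment depends on the label only through $\theta$, which the coupling preserves. Hence $u_t=u_0+\Delta_t(\theta)$.

Put $q=\min(1,|\bar u|)\,q'$, where $q'=\min(1,|\bar w_2|)$ in the first layer and $q'=1$ in the second. Then $0<q\le1$, the law of $q$ does not depend on $t$, and (6) gives $\mathbb E[q|u_t-\bar u|]\to0$. It follows that $u_t-\bar u\to0$ in probability.

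Because $u_0$ is nonconstant, $\kappa=\inf_{\alpha\in\mathbb R}\mathbb E\min(1,|u_0+\alpha|)$ is positive. Independence gives $\mathbb E[\min(1,|u_t|)\mid\theta]\ge\kappa$, and the same bound passes to $\bar u$. Since labels of different layers are independent, $\mathbb E[q\mid\theta]\ge\kappa':=\kappa\,\mathbb Eq'>0$. Therefore
$$\kappa'|\Delta_t|\le\mathbb E\big[q|u_t-\bar u|\,\big|\,\theta\big]+\mathbb E|u_0|+\mathbb E\big[|\bar u|\,\big|\,\theta\big].$$
The first term tends to zero in $L^1$, and the others are fixed and integrable. Along any sequence of large times tending to infinity, $\Delta_t$ is thus uniformly integrable, and so is $u_t-\bar u$. Hence $\mathbb E|u_t-\bar u|\to0$. As $\theta'=\theta$ is bounded, (7) follows.

**(iii) The initial-loss test.** Each activation extends holomorphically near any compact real interval. The frozen parameters are bounded and $\bar W$ is integrable, so every limiting layer is real analytic. Hence so is $x\mapsto\bar B_1(x)$.

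Suppose $\bar B_1$ vanishes identically, and define $J_1$ by the formula in (2). Then $\nabla_x\hat y(x;\bar W)=\bar J_1^\top\bar B_1=0$, so the limiting predictor is constant. This contradicts
$$\mathcal L(\bar W)=\lim_{t\to\infty}\mathcal L(W(t))\le\mathcal L(W^0)<\inf_u\mathbb E\mathcal L(Y,u).$$
A real-analytic function on $\mathbb R^d$ that is not identically zero has a Lebesgue-null zero set [14]. Apply this to a nonzero coordinate of $\bar B_1$. Since $X$ has a density, H5 follows. ∎
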